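# The Price of an Exact Cardinality Constraint in Randomized Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized rounding of a vector in $[0,1]^n$ with coordinate sum $T$ produces $T$ ones only on average. We determine, up to constant factors, the worst-case fraction of the expected satisfied weight that is lost when exactly $T$ ones are required. With $t=\min\{T,n-T\}$, this loss is $\Theta(1/t)$ if the clause length is bounded by 2 or 3. It is $\Theta(t^{-4/5})$ for every larger length bound, and also for clauses of unbounded length. A deterministic polynomial-time algorithm attains these bounds. For arbitrary constraints on $k$ variables, we also determine the dependence on $k$. In particular, every such vector has a fixed-size rounding that looks asymptotically independent on all sets of $k$ variables if and only if $k=o(t^{2/3})$.

## 1 Introduction and Preliminaries

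In MAXSAT with a cardinality constraint, we are given weighted clauses on $x_1,\dots,x_n$ and an integer $T$ with $0<T<n$. An assignment is *feasible* if it has exactly $T$ ones. We seek a feasible assignment that satisfies the largest possible weight, denoted $OPT_{CC}$.

Linear programming gives the approximation ratio $1-1/e$ in general [S], and $1-(1-1/k)^k-\varepsilon$ for clauses of length at most $k$ [BHM]. For $k=2$, semidefinite programming does better [RT], and the Unique Games Conjecture rules out ratios above about $0.929$ [AuS]. We do not improve these ratios. Our subject is the step from a fractional solution to a feasible one.

Call $y\in[0,1]^n$ a *fractional point* if $\sum_i y_i=T$. Let $F(y)$ be the expected satisfied weight when each $x_i$ is independently set to 1 with probability $y_i$. If all clauses are positive, the pipage rounding of Ageev and Sviridenko [AS] finds a feasible assignment of value at least $F(y)$. With mixed clauses, which contain literals of both signs, this can be impossible.

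For unweighted clauses of length at most 2, Hofmeister [H] combined pipage steps, randomized rounding and a correcting phase to reach $F(y)-o(OPT_{CC})$. His proof gives an error of $O(OPT_{CC}^{3/4})$.

We ask how much of such an error term is unavoidable. With weights, the error need not be $o(OPT_{CC})$, as Lemma 1 shows for $n=2$. The parameter that controls it is
$$t:=\min\{T,n-T\}.$$

**Definition 1.** *The* loss *of an instance with nonnegative weights is $1-OPT_{CC}/\max_yF(y)$, where $y$ ranges over the fractional points (and $0/0:=1$). The following quantities refer to all $n$ and $T$ with the given value of $t$.*

- *$\delta_k(t)$ is the supremum of the loss for clauses of length at most $k$. We allow $k=\infty$.*
- *$\gamma_k(t)$ is the supremum of the loss for arbitrary Boolean constraints on at most $k$ variables.*
- *$\Delta_k(t)$ is the infimum of all $\Delta$ with the following property. For every fractional point $y$, some random feasible assignment is, on every set of at most $k$ variables, within total variation distance $\Delta$ of independent rounding of $y$.*

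We prove the following bounds. All hidden constants in this paper are absolute.

| | $k=2,3$ | $k\ge4$ |
|---|---|---|
| $\delta_k(t)$ | $\Theta(1/t)$ | $\Theta(t^{-4/5})$ |
| $\Delta_k(t)$ | $\Theta(1/t)$ | $\Theta(\min\{1,\ k^{6/5}t^{-4/5}\})$ |
| $\gamma_k(t)$ | $\Theta(1/t)$ | $\Theta(\min\{1,\ k^{6/5}t^{-4/5}+k^2/t\})$ |

For the unweighted setting of [H], we also give a sharp additive error term, which is $O(\sqrt{OPT_{CC}})$.

The best earlier bound on $\delta_\infty(t)$ that we know is the folklore $O(t^{-1/2})$, obtained by rounding independently and correcting at random. The closest work on nearly independent rounding is by Byrka, Pensyl, Rybicki, Srinivasan and Trinh [BPRST]. If all $y_i$ lie in $[\alpha,1-\alpha]$, their rounding keeps a fraction $1-k^2/(n\alpha^2)$ of the probability of each pattern on $k$ variables. Hájek [Há] and Boistard, Lopuhaä and Ruiz-Gazen [BLR] study independent rounding conditioned on feasibility. For fixed $k$, they obtain errors of order $1/V$ as $V=\sum_iy_i(1-y_i)$ grows. If all $y_i$ are equal, the total variation distance can be made $O(k/n)$ [DF].

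These results give little when $V$ is small, which can happen for any $t$. Indeed, exact marginals must be given up. If $y_1=y_2=1/2$ and the other coordinates are integers, exact marginals force $x_1\ne x_2$.

Balancing the error $1/V$ against the cost $\sqrt V/t$ of a correction suggests the rate $t^{-2/3}$. Our approach does better by occasionally violating the cardinality constraint on purpose. Most of the time we round while preserving the sum, which makes pairs of variables negatively correlated. With a small probability, we instead bias all variables in one common direction. This cancels the pair correlations exactly and is cheap to correct on average. With a bias of $1/L$, the correction costs about $L/t$, and the remaining correlations, of order four and higher, cost about $L^{-4}$. The choice $L=t^{1/5}$ gives the exponent $4/5$.

We use three known ideas. The first is to round one binary digit at a time [BS], which Doerr [D] applied to cardinality constraints. The second is the standard example of pairwise independent signs whose sum is usually zero (see [BJSS], Section 1.3). Our distribution for $L=1$ is a version of it. The third is Berger's fourth moment method [B], which underlies the lower bounds.

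## 2 Randomized Rounding and Hard Instances

For a constraint $C$, let $P_C(y)$ be the probability that independent rounding of $y$ satisfies $C$. This is a multilinear polynomial, and $F$ is the weighted sum of the $P_C$. We assume that no clause contains a variable twice. If the constraints have at most $k$ variables each, then
$$F(y)-OPT_{CC}\le\Delta_k(t)\cdot(\text{total weight}).\tag{1}$$

We write $e_r$ for the $r$-th elementary symmetric polynomial. On $j$ signs from $\{-1,1\}$ with sum $S$, Newton's identities give
$$24\,e_4=S^4-(6j-8)S^2+3j^2-6j.\tag{2}$$
The *sign* of a variable $x_i$ is $2x_i-1$.

**Lemma 1.** *Both $\delta_2(t)$ and $\Delta_2(t)$ are $\Omega(1/t)$. For $k\ge2$, we have $\gamma_k(t)=\Omega(\min\{1,k^2/t\})$.*

*Proof.* Let $n=2t$, $T=t$ and $y=(1/2,\dots,1/2)$. Take all $n(n-1)$ clauses $x_i\vee\bar x_j$ with $i\neq j$. Then $F(y)=\frac34n(n-1)$, while each feasible assignment violates $n^2/4$ clauses. So $F(y)-OPT_{CC}=n/4$. Together with (1), this proves the first claim.

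For the second, take all conjunctions of $j=\min\{k,t+1\}$ positive literals. Then
$$\frac{OPT_{CC}}{F(y)}=\prod_{i=0}^{j-1}\frac{2t-2i}{2t-i}\le e^{-j(j-1)/(4t)}.\qquad\square$$

The next two instances have a small *core* of variables with $y_i=1/2$. The core gains from fluctuations of its sum, and *padding* variables charge for these fluctuations.

**Lemma 2.** *Both $\delta_4(t)$ and $\Delta_4(t)$ are $\Omega(t^{-4/5})$. The first bound is attained by unweighted sets of clauses.*

*Proof.* By Lemma 1, we may assume $t\ge32$. Let $a$ be the largest even square with $a\le t^{2/5}$, let $N=a^{3/2}/4$, and let $T=t$. Take $a$ core variables, $t-a/2$ padding variables, and the following clauses.

- For any four core variables, take the eight clauses that each exclude one assignment with an even number of ones.
- For each core variable $x$, take $N+1$ clauses $x\vee u$, each with its own new variable $u$.
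- For each padding variable, take $2N+1$ such clauses.

There are $O(t^{8/5})$ clauses, and $n\ge 2t$. Let $y$ be $1/2$ on the core, 1 on the padding and 0 on the new variables. Then
$$F(y)=\tfrac{15}2\tbinom a4+G,\qquad\text{where } G:=t+Na/2+2N(t-a/2).$$

Consider an assignment with at most $t$ ones whose core signs have sum $S$. By (2), the number of long clauses it satisfies is
$$\tfrac{15}2\tbinom a4-\frac{e_4}2=\tfrac{15}2\tbinom a4-\frac{a^2-2a}{16}+\frac{(6a-8)S^2-S^4}{48}.$$
Since $6as-s^3\le4a\sqrt{2a}\le6a^{3/2}$ for $s\ge0$, the last term is at most $N|S|/2$.

The assignment has $X=(a+S)/2$ ones in the core and $Y\le t-a/2-\max\{S,0\}/2$ ones in the padding. Hence the number of short clauses it satisfies is at most
$$t+NX+2NY\le G-N|S|/2.$$
Adding the two bounds gives $F(y)-OPT_{CC}\ge(a^2-2a)/16=\Omega(t^{4/5})$. Dividing by the number of clauses proves both claims. $\square$

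**Lemma 3.** *For $k\ge4$, both $\gamma_k(t)$ and $\Delta_k(t)$ are $\Omega(\min\{1,k^{6/5}t^{-4/5}\})$.*

*Proof.* Both quantities are monotone in $k$. By Lemmas 1 and 2, it therefore suffices to treat $5\le k\le t^{2/3}$. Let $r$ be the largest odd integer with $r\le k/5$. Let $a$ be the smallest even integer with $a\ge(16rt)^{2/5}$. Then $r\le a<2t$.

Put $n=2t$ and $T=t$. Let $y$ be $1/2$ on $a$ core variables. The other variables form the padding, and $y$ is 1 on one half of them and 0 on the other half.

Let $\varphi(u)$ be the expected majority of $r$ independent signs with mean $u$. Then $\varphi(0)=0$ and
$$\varphi'(u)=c\,(1-u^2)^{(r-1)/2},\qquad c=r\tbinom{r-1}{(r-1)/2}2^{1-r}.$$
The usual estimates for central binomial coefficients give $r/2\le c^2\le r$. By integration,
$$|\varphi(u)|\le c|u|\qquad\text{and}\qquad u\varphi(u)\ge c\,(u^2-ru^4/6).$$
Put $\rho=c^2/a\le1$.

We describe the instance as a random test, in which all samples are uniform and drawn with replacement. Let $M_1,\dots,M_4$ be the majorities of four independent samples of $r$ core signs. Also sample $r$ padding variables. If one of these disagrees with $y$, the payoff is 0. Otherwise it is
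$$17+16\rho M_1M_2-M_1M_2M_3M_4\in[0,34].$$
For fixed samples, the payoff is a nonnegative function of at most $5r\le k$ variables. So the expected payoff is a nonnegative combination of conjunctions of at most $k$ literals.

Let $S$ be the sum of the core signs, $u=S/a$, and $\psi=16\rho\varphi(u)^2-\varphi(u)^4$. Under independent rounding, $E[u^2]=1/a$ and $E[u^4]\le3/a^2$. Thus $E[u\varphi(u)]\ge c/(2a)$, and Cauchy–Schwarz gives $E[\varphi(u)^2]\ge\rho/4$. Also $E[\varphi(u)^4]\le3\rho^2$. Therefore
$$F(y)=17+E[\psi]\ge17+\rho^2.$$

On the other hand, $\psi\le0$ unless $|\varphi(u)|\le4\sqrt\rho$. So we always have
$$\psi\le64\rho^{3/2}|\varphi(u)|\le64r^2|S|/a^{5/2}\le4r|S|/t.$$
A feasible assignment disagrees with $y$ on at least $|S|/2$ padding variables. Its expected payoff is therefore at most
$$(17+4r|S|/t)\,\bigl(1-|S|/(4t)\bigr)^r\le17.$$
Hence $\gamma_k(t)\ge\rho^2/18$ and $\Delta_k(t)\ge\rho^2/34$. Finally, $\rho^2\ge r^2/(4a^2)=\Omega(k^{6/5}t^{-4/5})$. $\square$

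## 3 Randomized Rounding with Compensation

We first define a distribution $\mathcal D(U,L)$ on sign vectors $\sigma\in\{-1,1\}^U$, for an integer $L\ge1$.

If $|U|\le L^2$, the signs are independent and uniform. We call this the *small case*.

In the *large case* $|U|>L^2$, let $a$ be the largest even integer with $a\le|U|$, so that $a\ge L^2$. Fix $U'\subseteq U$ of size $a$. If a position is left over, it gets an independent uniform sign. Put
$$q:=\frac{L^2}{a-1+L^2}\le\frac{L^2}a.$$

- With probability $1-q$, choose the signs on $U'$ uniformly among those with sum 0.
- With probability $q$, choose $\xi\in\{-1,1\}$ uniformly. Then choose the signs on $U'$ independently, each with mean $\xi/L$.

The algorithm receives a fractional point $y$. It uses integers $L_1,L_2,\dots$, which we specify later.

**Phase 1: Discretizing**

Let $p$ be the smallest positive number among the $y_i$ and $1-y_i$. Let $B$ be minimal with $2^{-B}\le p/(nt)$. Round each $y_i$ up or down to a multiple of $2^{-B}$, keeping the sum equal to $T$. This is possible because $2^BT$ is an integer.

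**Phase 2: Rounding the digits**

For $b=B,B-1,\dots,1$, perform the following round. Put $h=2^{-b}$, and let $U$ be the set of positions where $y_i$ is an odd multiple of $h$. Draw $\sigma$ from $\mathcal D(U,L_b)$, put $\sigma_i=0$ outside $U$, and replace $y$ by $y+h\sigma$.

**Phase 3: Correcting**

Phase 2 ends with a vector $z\in\{0,1\}^n$. While it has more than $T$ ones, flip a uniformly random one. While it has fewer, flip a uniformly random zero. Output the result.

In each round, $h\le y_i\le1-h$ holds for all $i\in U$. So $y$ stays in $[0,1]^n$, and the probability of a literal at most doubles. The algorithm does not look at the constraints.

### Analyzing the Algorithm

Write $S=\sum_i\sigma_i$ and $\sigma_J=\prod_{i\in J}\sigma_i$.

**Lemma 4.** *Under $\mathcal D(U,L)$, the signs are uniform and 3-wise independent, and $E|S|\le3L$. In the large case, $E[\sigma_J]=0$ unless $J\subseteq U'$ and $|J|=2s$ is even. For such $J$, it is a number $\mu_s$ that depends only on $s$. If $L\ge4$, then:*

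*a) $0<\mu_2\le5/L^4$.*

*b) $|\mu_s|\le\mu_2$ for $2\le s\le a/2-2$. Moreover, $|\mu_{a/2-1}|\le\mu_2+1/(a-1)$.*

*c) $|\mu_s|\le\mu_2\,(4s/L^2)^{s-2}$ for $2\le s\le a/4$.*

*Proof.* In the small case, $E|S|\le\sqrt{|U|}\le L$. In the large case,
$$E|S|\le1+q\,(a/L+\sqrt a)\le1+2L\le3L.$$

The distribution on $U'$ is invariant under permutations and under negation, so its odd moments vanish. If $a$ signs have sum 0, then $\prod_i(1+\sigma_i\zeta)=(1-\zeta^2)^{a/2}$. Comparing coefficients gives
$$\mu_s=(1-q)(-1)^s\beta_s+qL^{-2s},\qquad \beta_s=\frac{\binom{a/2}s}{\binom a{2s}}=\prod_{j=1}^s\frac{2j-1}{a-2j+1}.$$
The choice of $q$ makes $\mu_1=0$, which proves 3-wise independence.

If $L\ge4$, then $a\ge16$ and $\beta_2\le4/a^2\le4/L^4$. This gives a). The sequence $\beta_s$ is nonincreasing for $s\le a/4$ and satisfies $\beta_s=\beta_{a/2-s}$. This gives b). For $j\le s\le a/4$, the $j$-th factor of $\beta_s$ is at most $4s/L^2$, and so is $L^{-2}$. This gives c). $\square$

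The next lemma treats one round. The factor $1-\lambda|S|$ pays in advance for the corrections which that round makes necessary.

**Lemma 5.** *Consider a round that starts at $y$ and uses the parameter $L$. For $0\le\lambda\le1$, we have*
$$E\bigl[P_C(y+h\sigma)\,(1-\lambda|S|)\bigr]\ge(1-\eta)\,P_C(y)\tag{3}$$
*in each of the following cases.*

*a) $C$ has at most three variables, $L=1$, and $\eta=24\lambda$.*

*b) $C$ is a clause of any length, $L\ge4$, and $\eta=6/L^4+6\lambda L$.*

*c) $C$ has at most $k$ variables, $L\ge50k$, and $\eta=5k^2/L^4+4\lambda L$.*

*Proof.* Inequality (3) is linear in $P_C$. So in a) and c) we may assume that $C$ is a conjunction.

a) By 3-wise independence, $E[P_C(y+h\sigma)]=P_C(y)$. Moreover, $P_C(y+h\sigma)\le8P_C(y)$ and $E|S|\le3$.

b) Discarding each true literal independently with probability $1/2$ leaves a satisfied clause satisfied with probability at least $1/2$. Hence $P_C(y+h\sigma)\le2P_C(y)$, and the term containing $\lambda$ costs at most $6\lambda LP_C(y)$. It remains to show that
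$$\varepsilon:=\bigl|E[P_C(y+h\sigma)]-P_C(y)\bigr|\le6P_C(y)/L^4.$$
We have $\varepsilon=0$ in the small case, and also if $C$ has no variable in $U$. So assume that neither holds. Then $P_C(y)\ge h$.

Identify $C$ with its set of positions, and let $p_i$ be the probability of its literal at position $i$. Expanding $\prod_{i\in C}(1-p_i\mp h\sigma_i)$ gives
$$\varepsilon\le\sum_{\emptyset\ne J\subseteq C\cap U}\omega_J\,|E[\sigma_J]|,\qquad\omega_J:=h^{|J|}\prod_{i\in C\setminus J}(1-p_i).$$
Since $p_i\ge h$ on $C\cap U$, the sum of all $\omega_J$, including $\omega_\emptyset=1-P_C(y)$, is
$$\prod_{i\in C\cap U}(1-p_i+h)\prod_{i\in C\setminus U}(1-p_i)\le1.$$
So the nonempty sets $J$ have total weight at most $P_C(y)$. We apply Lemma 4b), and treat the sets of size $a-2$ and $a$ separately:
$$\varepsilon\le\mu_2P_C(y)+\binom a2\frac{h^{a-2}}{a-1}+h^a\le\mu_2P_C(y)+h\,(4a+2)2^{-a}.$$
For $a\ge16$, we have $(4a+2)2^{-a}\le a^{-2}\le L^{-4}$. Now Lemma 4a) gives the claim.

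c) We may assume $P_C(y)>0$. Then
$$g:=\frac{P_C(y+h\sigma)}{P_C(y)}=\prod_{i\in K}(1+v_i\sigma_i),$$
where $K\subseteq U$, $|K|\le k$ and $|v_i|\le1$. The expectation of $g\cdot(1-\lambda|S|)$ is affine in each $v_i$, so it suffices to bound it for $v_i\in\{-1,1\}$. Then $g$ is $2^{|K|}$ times the indicator that $\sigma$ agrees with $v$ on $K$.

In the small case, $E[g]=1$ and $E[g|S|]\le k+L$, and we are done.

In the large case, we use $|S|\le1+|S'|$, where $S'$ is the sum over $U'$. The leftover position then averages out, so we may assume $K\subseteq U'$. Only the biased choice of signs can give $S'\neq0$. Hence
$$E[g|S'|]\le q\,(1+1/L)^k\,(k+a/L+\sqrt a)\le3L.$$
Thus $E[g\cdot(1-\lambda|S|)]\ge(1-\lambda)E[g]-3\lambda L$, and it suffices to prove $E[g]\ge1-\mu_2k^2$.

We have $E[g]=1+\sum_{s\ge2}\mu_se_{2s}(v)$, so we may assume $|K|\ge4$. Let $W=\sum_iv_i$ and $R=|W|+\sqrt k\le2k$. By (2),
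$$e_4(v)\ge(W^4-6kW^2)/24.$$
For $s\ge 2$ and complex $\zeta$ with $|\zeta|=\sqrt{2s}/R$, we have
$$\Bigl|\prod_i(1+v_i\zeta)\Bigr|=\prod_i\bigl(1+2v_i\operatorname{Re}\zeta+|\zeta|^2\bigr)^{1/2}\le e^{|W||\zeta|+k|\zeta|^2/2}\le e^s.$$
Cauchy's estimate gives $|e_{2s}(v)|\le(eR^2/(2s))^s$. Only $s\le k/2\le a/4$ occurs, and $R/L\le1/25$. So Lemma 4c) yields
$$\sum_{s\ge3}|\mu_se_{2s}(v)|\le\mu_2\frac{e^2R^4}{36}\sum_{s\ge3}\Bigl(\frac{2e}{625}\Bigr)^{s-2}\le\frac{\mu_2R^4}{384}\le\mu_2\frac{W^4+k^2}{48}.$$
Altogether,
$$E[g]-1\ge\mu_2\frac{W^4-12kW^2-k^2}{48}\ge-\frac{37}{48}\mu_2k^2.\qquad\square$$

**Lemma 6.** *If $L^2\ge16k$, then on any set of at most $k$ positions, $\mathcal D(U,L)$ is within total variation distance $5k^2/L^4$ of the uniform distribution.*

*Proof.* Only the large case needs an argument. The density with respect to the uniform distribution is $1+\sum_{s\ge2}\mu_se_{2s}$, evaluated on those of the positions that lie in $U'$. By orthogonality, the $L^2$-norm of $e_{2s}$ is at most $\binom k{2s}^{1/2}\le(ek/(2s))^s$. By Lemma 4, the distance is at most
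$$\mu_2\,(ek/4)^2\sum_{s\ge2}(2ek/L^2)^{s-2}\le\mu_2k^2\le5k^2/L^4.\qquad\square$$

We now combine the three phases. Phase 1 keeps a fraction $1-1/(nt)$ of the probability of each literal. It therefore keeps a fraction $1-1/t$ of the probability of each assignment, and hence of each $P_C$.

Let $S_b$ be the value of $S$ in round $b$. Phase 3 makes at most $\sum_b2^{-b}|S_b|$ flips, and each is uniform among more than $t$ positions.

If $z$ satisfies $C$, then there are at most $\kappa$ positions such that $C$ stays satisfied unless one of them is flipped. Here $\kappa=3$, $1$ and $k$ in cases a), b) and c) of Lemma 5, respectively. We assume $t\ge2\kappa$, since the upper bounds below are trivial otherwise. Each flip then avoids these positions with conditional probability at least $1-\kappa/t\ge e^{-2\kappa/t}$. With $\lambda_b:=2\kappa\,2^{-b}/t$, we obtain
$$\mathrm{Prob}(\text{the output satisfies }C)\ge E\Bigl[P_C(z)\prod_b\max\{0,1-\lambda_b|S_b|\}\Bigr].$$
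Let $\eta_b$ be the value in Lemma 5 for $\lambda_b$ and $L_b$. We apply (3) to each round, conditioned on the rounds before it. For the original point $y$, this gives
$$\mathrm{Prob}(\text{the output satisfies }C)\ge\Bigl(1-\frac1t-\sum_b\eta_b\Bigr)P_C(y).\tag{4}$$

**Theorem 1.** *We have $\delta_k(t)=\Theta(1/t)$ for $k=2,3$, and $\delta_k(t)=\Theta(t^{-4/5})$ for $4\le k\le\infty$. Given rational weights and a rational fractional point $y$, a deterministic polynomial-time algorithm finds a feasible assignment of value at least $(1-O(1/t))F(y)$ if all clauses have length at most 3, and at least $(1-O(t^{-4/5}))F(y)$ for clauses of any length.*

*Proof.* The lower bounds are Lemmas 1 and 2. For $k\le3$, take $L_b=1$. Lemma 5a) gives $\sum_b\eta_b=O(1/t)$. For arbitrary clauses, take $L_b=\max\{4,\lceil\lambda_b^{-1/5}\rceil\}$. Lemma 5b) gives $\eta_b=O(\lambda_b^{4/5})$, and the geometric series sums to $O(t^{-4/5})$. The upper bounds now follow from (4).

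For the derandomization, we may assume that $F(y)>0$ and that $t$ is large enough for all $\eta_b$ to be less than 1. In round $b$, we need a vector $\sigma$ with
$$F(y+h\sigma)(1-\lambda_b|S|)\ge(1-\eta_b)F(y).$$
Condition on the leftover sign, if there is one, and on the number of other positive signs. There are $O(n)$ such conditions. Under each of them, $S$ is fixed and the positive signs form a uniformly random subset of a given size.

The average of $1-P_C(y+h\sigma)$ over these subsets is a coefficient of a product of univariate linear polynomials, divided by a binomial coefficient. This remains true when some signs are already fixed. So we can select the best condition and then find $\sigma$ by the method of conditional expectations.

In Phase 3, we always take the flip that leaves the largest value. It keeps a fraction $1-\kappa/t$, because a random flip does so on average. Multiplying all these factors gives the same bound as (4). The number $B$ of rounds is polynomial in the input length. $\square$

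**Theorem 2.** *For $k=2,3$, both $\gamma_k(t)$ and $\Delta_k(t)$ are $\Theta(1/t)$. Uniformly over all integers $k\ge4$ and $t\ge1$,*
$$\gamma_k(t)=\Theta\bigl(\min\{1,\ k^{6/5}t^{-4/5}+k^2/t\}\bigr),\qquad\Delta_k(t)=\Theta\bigl(\min\{1,\ k^{6/5}t^{-4/5}\}\bigr).$$

*Proof.* The lower bounds are Lemmas 1 and 3. The bound $\gamma_3(t)=O(1/t)$ follows from Lemma 5a) and (4). For $k\ge4$, take $L_b=50k+\lceil(k^2/\lambda_b)^{1/5}\rceil$. Lemma 5c) gives $\eta_b=O(k^{2/5}\lambda_b^{4/5}+k\lambda_b)$. Summing over $b$ and using (4) bounds $\gamma_k(t)$.

To bound $\Delta_k(t)$, let $C$ be any constraint on at most $k$ variables. Phase 1 decreases $P_C$ by at most $1/t$. Phase 3 touches a variable of $C$ with probability at most $(k/t)\sum_b2^{-b}\cdot3L_b$. A round with independent uniform signs would preserve $P_C$ in expectation. Since $0\le P_C\le1$, an actual round changes the expectation by at most the distance of its signs from uniform on the variables of $C$.

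For $k\le3$ and $L_b=1$, this distance is zero, and the total is $O(1/t)$. For $k\ge4$, we may assume $k^{6/5}t^{-4/5}\le1/256$. Then $L_b=\lceil(kt2^b)^{1/5}\rceil$ satisfies $L_b^2\ge16k$. By Lemma 6, the probability of $C$ decreases by at most
$$\frac1t+\sum_b\Bigl(\frac{5k^2}{L_b^4}+\frac{3kL_b}{2^bt}\Bigr)=O(k^{6/5}t^{-4/5}).$$
As $C$ was arbitrary, this bounds the total variation distance. $\square$

## 4 Unweighted Clauses of Length Two

In the setting of [H], the greedy phase of that paper can be continued until the vector is integral, provided that its objective is adjusted twice.

**Theorem 3.** *Consider an unweighted set of distinct clauses of length at most 2, of which $m$ are mixed. From a rational fractional point $y$, we can compute in deterministic polynomial time a feasible assignment that satisfies at least*
$$F(y)-\frac{1+\sqrt{4m+1}}8$$
*clauses. The error term is best possible whenever $m=n(n-1)$ for an even $n\ge2$.*

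*Proof.* Let $d_{ij}$ be the coefficient of $y_iy_j$ in $F$. It is an integer, and it is at most the number of mixed clauses on $x_i$ and $x_j$. In particular, $d_{ij}\le2$. Let $V(y)=\sum_iy_i(1-y_i)$.

We run three stages $r=0,1,2$. In stage $r$, as long as two non-integer positions $i,j$ have $d_{ij}\le r$, consider the segment of points $(y_i+\xi,y_j-\xi)$ in $[0,1]^2$. Along it, $F-rV/2$ is convex, since its coefficient of $\xi^2$ is $r-d_{ij}$. Move to an endpoint that does not decrease this function. Each move makes another position integral. A single non-integer position is impossible, so stage 2 ends with a feasible assignment.

At the start of stage $r$, let $a_r$ be the number of non-integer positions and let $V_r\le a_r/4$ be the value of $V$. Put $s=(a_1+a_2)/2$. In total, $F$ decreases by at most
$$(V_1-V_2)/2+V_2\le s/4.$$
Every pair among the $a_r$ positions carries at least $r$ mixed clauses. Hence $m\ge\binom{a_1}2+\binom{a_2}2\ge s(s-1)$, which gives $s\le(1+\sqrt{4m+1})/2$.

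For $m=n(n-1)$, the error term equals $n/4$. The first instance of Lemma 1 attains it. $\square$

Since $OPT_{CC}\ge m/2$ by [H], the error is $O(\sqrt{OPT_{CC}})$.

## Conclusion and Outlook

The cost of an exact cardinality constraint jumps between clause lengths three and four. After that, it grows by at most a constant factor. Correlations of order up to three can be removed by rare violations of the constraint, whereas removing those of order four requires typical fluctuations of the sum.

Two extensions are immediate. First, the rate $\Theta(T^{-4/5})$ also holds for the constraint "at most $T$ ones" and any length bound $k\ge4$. For the upper bound, add $2T$ unused variables to absorb the slack. The construction in Lemma 2 already allows the inequality. Second, the upper bound for clauses holds under any number of cardinality constraints on disjoint blocks, with $t$ the smallest parameter of a block. Round the blocks independently. If the part of a clause in each block keeps a fraction $1-\delta$ of its probability, then so does the clause, by the discarding argument in Lemma 5b).

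We have not determined whether $t^{4/5}\delta_k(t)$ converges, or whether its limit would depend on $k\ge4$. We also do not know the rate for overlapping cardinality constraints, such as prescribed row and column sums.

## References

- [AS] A. A. Ageev and M. Sviridenko, *Approximation Algorithms for Maximum Coverage and Max Cut with Given Sizes of Parts*, Proc. IPCO, 17–30, 1999.
- [AuS] P. Austrin and A. Stanković, *Global Cardinality Constraints Make Approximating Some Max-2-CSPs Harder*, arXiv:1907.04165, 2019.
- [B] B. Berger, *The Fourth Moment Method*, SIAM J. Computing 26(4), 1188–1207, 1997.
- [BHM] M. Bläser, T. Heynen and B. Manthey, *Adding Cardinality Constraints to Integer Programs with Applications to Maximum Satisfiability*, Information Processing Letters 105(5), 194–198, 2008.
- [BJSS] N. Bansal, H. Jiang, S. Singla and M. Sinha, *Online Vector Balancing and Geometric Discrepancy*, arXiv:1912.03350, 2019.
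- [BLR] H. Boistard, H. P. Lopuhaä and A. Ruiz-Gazen, *Approximation of Rejective Sampling Inclusion Probabilities and Application to High Order Correlations*, arXiv:1207.5654, 2012.
- [BPRST] J. Byrka, T. Pensyl, B. Rybicki, A. Srinivasan and K. Trinh, *An Improved Approximation for k-median, and Positive Correlation in Budgeted Optimization*, arXiv:1406.2951, 2014.
- [BS] J. Beck and J. Spencer, *Integral Approximation Sequences*, Mathematical Programming 30, 88–98, 1984.
- [D] B. Doerr, *Generating Randomized Roundings with Cardinality Constraints and Derandomizations*, Proc. STACS, 571–583, 2006.
- [DF] P. Diaconis and D. Freedman, *Finite Exchangeable Sequences*, Annals of Probability 8(4), 745–764, 1980.
- [H] T. Hofmeister, *An Approximation Algorithm for MAX-2-SAT with Cardinality Constraint*, Proc. ESA, 2003.
- [Há] J. Hájek, *Asymptotic Theory of Rejective Sampling with Varying Probabilities from a Finite Population*, Annals of Mathematical Statistics 35, 1491–1523, 1964.
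- [RT] P. Raghavendra and N. Tan, *Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies*, Proc. SODA, 2012.
- [S] M. Sviridenko, *Best Possible Approximation Algorithm for MAX SAT with Cardinality Constraint*, Algorithmica 30(3), 398–405, 2001.
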